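# Sensor Selection for Gaussian Hypothesis Testing: Short Proofs of NP-Hardness and of a Greedy Bound for Diagonal Null Covariance

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give short proofs of both theorems of Ye and Sundaram on sensor selection for binary hypothesis testing. Their main theorem concerns maximizing the Kullback-Leibler distance under a cardinality budget, for nondegenerate Gaussian measurements that are independent under the null hypothesis. It states that the greedy algorithm attains a fraction $1-e^{-\gamma^*}$ of the optimum, for an explicit parameter $\gamma^*$. Under the same assumptions, two elementary determinant inequalities show that every selection that fills the budget attains the fraction $\gamma^*\ge 1-e^{-\gamma^*}$. The proof needs neither the submodularity ratio nor an analysis of the greedy steps, and the factor is the best possible in terms of $\gamma^*$ alone. We also prove their NP-hardness theorem for the Neyman-Pearson detector directly from exact cover.**

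## I. INTRODUCTION

When a detector can use only some of the available sensors, its error probability depends on which ones are chosen. Two basic questions are how hard it is to find the best choice, and how much is lost by choosing greedily. This paper simplifies the answers given by Ye and Sundaram [1]. We first review the closest work.

In [2], Bajović, Sinopoli and Xavier show by a reduction from the clique problem that maximizing the Kullback-Leibler (KL) distance between two Gaussian hypotheses is NP-hard. They also show that this objective need not be submodular. Coutino, Chepuri and Leus [3] study submodular surrogates for it.

In [1, Theorem 1], Ye and Sundaram show that minimizing the miss probability itself is NP-hard, by quoting a hardness result for subset selection in regression. Their greedy guarantee [1, Theorem 2], which we regard as their main theorem, assumes Gaussian hypotheses with a diagonal null covariance. Its proof establishes an eigenvalue inequality for Schur complements, monotonicity of the objective, and a bound on its submodularity ratio. It then invokes the greedy theorem of Das and Kempe [4]. We know of no simpler proof in the literature. Our proof uses none of these four steps.

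Bian et al. [5] and Bai and Bilmes [6] give greedy guarantees for nondecreasing supermodular functions. With a diagonal null covariance the Gaussian KL objective is supermodular. Hence, for the greedy selection, the improved factor $\gamma^*$ could also be deduced from [5, Theorem 1] and [1, Lemma 4]. That route keeps the matrix analysis of [1] and needs a more elaborate greedy theorem. We instead bound the objective between two multiples of a simpler function. This device is standard (see, e.g., [6, Lemma 3.8]), and here the simpler function is just the number of sensors.

The contributions are the following. We first give a direct NP-hardness proof, in which one diagonalization replaces the quoted regression result. We then prove the greedy theorem under its original assumptions in a few lines, with a better factor that holds for every selection that fills the budget. An example in the Appendix, needed for neither proof, shows that this factor is sharp.

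### A. Notation and terminology

We write $\mathbf 1$ for an all-ones vector, $I$ for an identity matrix, and $\mathbb S^n_{++}$ for the real symmetric positive definite $n\times n$ matrices. The smallest and largest eigenvalues of $P\in\mathbb S^n_{++}$ are $\lambda_1(P)$ and $\lambda_n(P)$. For an index set $A$, the corresponding subvector of $x$ is $x(A)$, and the corresponding principal submatrix of $P$ is $P(A)$. The columns of a matrix $B$ indexed by $A$ form the matrix $B_A$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

## II. PROBLEM FORMULATION

The sensors are indexed by $\mathcal X=\{1,\dots,n\}$. Their measurements form a random vector $X\in\mathbb R^n$, whose law is known under each of two hypotheses $H_0$ and $H_1$. Selecting $A\subseteq\mathcal X$ reveals $X(A)$.

Among tests based on $X(A)$ with false-alarm probability at most $\alpha$, let $P_m(A)$ be the least probability of deciding $H_0$ when $H_1$ holds. By the Neyman-Pearson lemma [7], this minimum is attained by a likelihood-ratio threshold test, randomized if necessary, whose false-alarm probability equals $\alpha$. Sensor Selection for the Neyman-Pearson detector is the following problem.

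*Problem 1 (SSNP):* Given the two laws, costs $\omega_1,\dots,\omega_n\ge0$, a budget $\Omega>0$ and a level $\alpha$, find $A\subseteq\mathcal X$ that minimizes $P_m(A)$ subject to $\sum_{i\in A}\omega_i\le\Omega$. □

## III. COMPLEXITY OF SSNP

We start from Exact Cover by 3-Sets, which is NP-complete [8, Problem SP2].

*Problem 2 (X3C):* Given an integer $k\geq 1$ and three-element subsets $T_1,\dots,T_n$ of $\{1,\dots,3k\}$, decide whether there is an *exact cover*. This is a set $A$ of $k$ indices such that each element lies in exactly one $T_j$ with $j\in A$. □

**Theorem 1:** For every fixed $\alpha\in(0,1)$, SSNP is NP-hard, even with unit costs and Gaussian hypotheses that have a common covariance. □

*Proof:* Given an X3C instance, let $M\in\{0,1\}^{3k\times n}$ have the indicator vector of $T_j$ as its $j$th column. Let $J$ be the all-ones matrix of the same size, and put

$$B=kM-J,\qquad C=I+B^TB\in\mathbb S^n_{++}.$$

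Take unit costs, the budget $\Omega=k$, and

$$H_0:X\sim\mathcal N(\mathbf 0,C),\qquad H_1:X\sim\mathcal N(\mathbf 1,C).$$

This instance is computable in polynomial time.

For a nonempty feasible $A$, let $d(A)=\mathbf 1^TC(A)^{-1}\mathbf 1>0$. Up to an additive constant, the log-likelihood ratio is $\mathbf 1^TC(A)^{-1}X(A)$. This statistic is Gaussian with variance $d(A)$, and its mean is $0$ under $H_0$ and $d(A)$ under $H_1$. The optimal threshold is thus $\sqrt{d(A)}\,\Phi^{-1}(1-\alpha)$, and

$$P_m(A)=\Phi\Big(\Phi^{-1}(1-\alpha)-\sqrt{d(A)}\Big).\tag{1}$$

With $d(\emptyset)=0$, this also holds for the empty selection. Therefore the optimal selections are the feasible maximizers of $d$.

For nonempty $A$, let $(v_j)$ be an orthonormal eigenbasis of $B_A^TB_A$, with eigenvalues $\beta_j\ge0$. Since $C(A)=I+B_A^TB_A$,

$$d(A)=\sum_j\frac{(v_j^T\mathbf 1)^2}{1+\beta_j}\le\sum_j(v_j^T\mathbf 1)^2=|A|\le k.\tag{2}$$

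The first inequality is an equality exactly when $\sum_j\beta_j(v_j^T\mathbf 1)^2=\|B_A\mathbf 1\|^2$ vanishes. Moreover, $B_A\mathbf 1=kM_A\mathbf 1-|A|\mathbf 1$. Hence $d(A)=k$ if and only if $|A|=k$ and $M_A\mathbf 1=\mathbf 1$, that is, if and only if $A$ is an exact cover.

So if an exact cover exists, every optimal selection is one. We can therefore decide X3C by solving the SSNP instance and checking whether the answer is an exact cover. ■

*Remark 1:* Formula (1) is classical [7] and plays the same role in [1], where $\alpha=1/2$. The means $\mathbf 0$ and $\mathbf 1$ are those used in [1] and [2]. Reductions from X3C have been used before for sparse approximation [9] and for sensor selection in Kalman filtering [10]. Our simplification is the choice $C=I+B^TB$, which makes both positive definiteness and the equality case of (2) immediate. □

## IV. GREEDY ALGORITHMS

We now take the KL distance as the objective, with

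$$H_0:X\sim\mathcal N(\mathbf 0,\Sigma_0),\qquad H_1:X\sim\mathcal N(\theta,\Sigma_1),\tag{3}$$

where $\theta\in\mathbb R^n$ and $\Sigma_0,\Sigma_1\in\mathbb S^n_{++}$. The KL distance of the law of $X(A)$ under $H_1$ from its law under $H_0$ is

$$f_{KL}(A)=\frac12\Big(\operatorname{tr}\big(\Sigma_0(A)^{-1}\Sigma_1(A)\big)+\theta(A)^T\Sigma_0(A)^{-1}\theta(A)+\log\frac{\det\Sigma_0(A)}{\det\Sigma_1(A)}-|A|\Big),\tag{4}$$

with $f_{KL}(\emptyset)=0$. This gives the modified selection problem of [1].

*Problem 3 (MSSNP):* Given (3) and an integer $\Omega\ge1$, find $A\subseteq\mathcal X$ that maximizes $f_{KL}(A)$ subject to $|A|\le\Omega$. □

Let $K=\min\{\Omega,n\}$. Starting from the empty set, the greedy algorithm performs $K$ steps, each of which adds an unused sensor that makes $f_{KL}$ as large as possible. We will use only the fact that its output has $K$ elements.

*Assumption 1:* $\Sigma_0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ with all $\sigma_i>0$. The matrix $\Sigma_1\in\mathbb S^n_{++}$ is arbitrary.

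This is the assumption of [1, Theorem 2]. Write $m_i=\theta_i^2/\sigma_i^2$ and $t_i=(\Sigma_1)_{ii}/\sigma_i^2$, and set

$$L=\min_i m_i+\min_i\,(t_i-\log t_i)-1,$$

$$U=\max_i m_i+\max_i t_i-1+\log\frac{\lambda_n(\Sigma_0)}{\lambda_1(\Sigma_1)}.$$

The four extrema are, in order, the quantities $\underline r_1^2$, $r$, $\bar r_1^2$ and $r_2$ of [1]. The parameter of that paper is therefore exactly $\gamma^*=L/U$.

**Lemma 1:** Under Assumption 1, every $A\subseteq\mathcal X$ satisfies

$$0\le L|A|\le 2f_{KL}(A)\le U|A|.\tag{5}$$

*Proof:* We have $L\ge0$ because $t-\log t\ge1$ for $t>0$. The empty set is trivial, so let $A\ne\emptyset$. As $\Sigma_0$ is diagonal, (4) becomes

$$2f_{KL}(A)=\sum_{i\in A}\big(m_i+t_i-1+\log\sigma_i^2\big)-\log\det\Sigma_1(A).\tag{6}$$

The determinant satisfies

$$\lambda_1(\Sigma_1)^{|A|}\le\det\Sigma_1(A)\le\prod_{i\in A}(\Sigma_1)_{ii}.\tag{7}$$

The left inequality holds because each eigenvalue of $\Sigma_1(A)$ is a Rayleigh quotient of $\Sigma_1$, as one sees by padding an eigenvector with zeros. The right one is Hadamard's inequality: after $\Sigma_1(A)$ is rescaled symmetrically to unit diagonal, its eigenvalues are positive with mean $1$, so their product is at most $1$.

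Substituting (7) into (6) gives

$$\sum_{i\in A}\big(m_i+t_i-\log t_i-1\big)\le2f_{KL}(A)\le\sum_{i\in A}\Big(m_i+t_i-1+\log\frac{\sigma_i^2}{\lambda_1(\Sigma_1)}\Big).$$

Each term on the left is at least $L$, and each term on the right is at most $U$. ■

Applying (5) to a singleton gives $0\le L\le U$. If $U=0$, then $\gamma^*$ is undefined, but (5) shows that $f_{KL}$ vanishes identically, so every selection is optimal. All other instances are covered by the main theorem.

**Theorem 2:** Consider an MSSNP instance that satisfies Assumption 1 and has $U>0$, and let $A^*$ be an optimal selection. Every $S\subseteq\mathcal X$ with $|S|=K$, and in particular the greedy selection, satisfies

$$f_{KL}(S)\ge\gamma^*f_{KL}(A^*)\ge\big(1-e^{-\gamma^*}\big)f_{KL}(A^*).\tag{8}$$

*Proof:* Since $|A^*|\le K$, Lemma 1 gives

$$2f_{KL}(S)\ge LK=\gamma^*UK\ge\gamma^*U|A^*|\ge2\gamma^*f_{KL}(A^*).$$

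The second inequality in (8) follows from $\gamma^*\ge1-e^{-\gamma^*}$ and $f_{KL}(A^*)\ge0$. ■

*Remark 2:* Both estimates in Lemma 1 have counterparts in [1]. The upper one appears there as inequality (27), a boundary case in bounding the submodularity ratio. The lower one can be recovered by summing their marginal estimate (16) along a chain of sets. What we add is that both follow at once from (7), and that together they already imply the theorem. In particular, the guarantee of [1] does not distinguish the greedy selection from any other selection of the same size. □

*Remark 3:* Even for the greedy algorithm, no larger factor depending only on $\gamma^*$ is valid under Assumption 1. For each $\gamma\in(0,1)$, the Appendix gives instances with $\gamma^*=\gamma$ on which the ratio of the greedy value to the optimum is arbitrarily close to $\gamma$. It also covers $\gamma=0$, and the case $\gamma=1$ is trivial. □

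## V. CONCLUSIONS

For Gaussian hypotheses with a diagonal null covariance, the KL distance of a selection lies between two explicit multiples of its size. This alone proves the greedy guarantee of Ye and Sundaram, with the sharp factor $\gamma^*$ in place of $1-e^{-\gamma^*}$. Their hardness theorem follows directly from exact cover. A better greedy guarantee in this model must use information about the instance beyond $\gamma^*$.

## APPENDIX

*Proof of the claim in Remark 3:*

As in the tight examples for general set functions in [5, Section 3.3], we use two blocks and steer the algorithm into the worse one. Fix $\gamma\in[0,1)$, $0<\varepsilon<1-\gamma$ and $K\ge2$, and let $\delta=e^{-(1-\gamma-\varepsilon)}\in(0,1)$. Take $n=2K$, $\Omega=K$, $\Sigma_0=I$, and

$$\Sigma_1=\begin{bmatrix}I&0\\0&\delta I+(1-\delta)\mathbf 1\mathbf 1^T\end{bmatrix},\qquad\theta=\begin{bmatrix}\sqrt{\gamma+\varepsilon}\,\mathbf 1\\ \sqrt\gamma\,\mathbf 1\end{bmatrix},$$

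where both blocks have size $K$. The second block of $\Sigma_1$ has the eigenvalue $\delta$ with multiplicity $K-1$, and its remaining eigenvalue is $\delta+K(1-\delta)\le K$. All $t_i$ equal $1$. Thus $L=\gamma$ and $U=\gamma+\varepsilon-\log\delta=1$, so $\gamma^*=\gamma$.

Suppose the current selection lies in the first block. By (6), another sensor from that block increases $2f_{KL}$ by $\gamma+\varepsilon$, whereas a sensor from the second block increases it by $\gamma$. However ties are broken, the greedy algorithm therefore returns the first block $S$, and $2f_{KL}(S)=K(\gamma+\varepsilon)$.

Evaluating (6) on the second block gives

$$2f_{KL}(A^*)\ge K\gamma-(K-1)\log\delta-\log K\ge(K-1)(1-\varepsilon)-\log K.$$

Hence

$$\limsup_{K\to\infty}\frac{f_{KL}(S)}{f_{KL}(A^*)}\le\frac{\gamma+\varepsilon}{1-\varepsilon}.$$

The right side tends to $\gamma$ as $\varepsilon\to0$, while the ratio is always at least $\gamma$ by Theorem 2. ■
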